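\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,stmaryrd,hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\let\epsilon=\varepsilon

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]

\begin{document}

\title{Pathwise guessing without mixing\\ and the Tur\'an constant of a mask}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A categorical time series is observed from time $-n$ to time $n$, except on a finite set $G$. Can we guess the missing values as well as someone who knows the law of the series and reads it on a finite set $D$? We study this question for randomized guesses, assuming only that the series is stationary.

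For the contextwise risk of Chazottes, Gallo and Takahashi, evaluated on the observed path, a counting rule with wildcards attains the rate $n^{-1/2}$. Its constant depends only on $G$, and not on $D$, the alphabet or the process.

For the overall probability of a correct guess, we compete with any $N$ rules at the rate $\sqrt{\tau\log N/n}$ once $n/\log N$ exceeds a power of the diameter of $D\cup G$. Here $\tau$ is the value of Tur\'an's extremal problem for a set of lags determined by $(D,G)$. This rate is minimax up to absolute constants when the alphabet is infinite and $D$ encloses $G$, a condition that covers a single missing symbol with any nonempty context. For a single symbol, $\tau$ is $1$ for prediction, about $|D|/2$ for a centered window, and about $\sqrt{|D|}$ for a context of quadratic residues.
\end{abstract}

\section{Introduction}

Filling a gap in a text, a genome or a record of counts requires two things: a context around the gap, and a rule that turns contexts into guesses. The rule has to be learned, often from the very sequence in which the gap occurs. The alphabet may be huge, and little may be known about the dependence in the sequence.

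Chazottes, Gallo and Takahashi \cite{CGT} formalized this problem by means of a data set $D$ and a guess set $G$, and showed that the size of the alphabet is no obstacle. They train on one path and guess on an independent copy. Their risk is the largest loss attributable to a single context. Up to a logarithm, their counting rule has risk $\epsilon$ after $(|D|+|G|)^2/(\Gamma\epsilon)^2$ observations, where $\Gamma$ measures how fast the process forgets its past. Their Assumption~A, that $\Gamma>0$, requires summable variations. Three questions arise. Is any loss of memory needed when the gap lies in the observed path? Must a larger context slow learning down? And what is the best rate for the overall probability of a correct guess?

For predicting the next symbol, it is known that mixing can be dispensed with. Exponential weights compete with $N$ predictors on every sequence at the rate $\sqrt{\log N/n}$ \cite{CBL}, and Han, Jana and Wu \cite{HJW} found the Kullback--Leibler prediction risk of Markov chains with no spectral gap. Interpolation is harder, because the missing symbols also belong to the contexts of their neighbors. The classical remedy is to split the sites into classes that do not interfere. It appears in Besag's coding method \cite{Besag}, in delayed prediction \cite{WO}, and in the analysis of universal denoising \cite{DUDE}, and it divides the sample size by the number of classes. Ordentlich \cite{Ord} showed that choosing between two unrestricted denoisers by their estimated losses can fail altogether. Recent leave-a-window-out methods \cite{NMP} estimate functionals of the next symbol under mixing hypotheses.

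This paper answers the three questions for randomized guesses on the observed path, under stationarity alone. For the risk of \cite{CGT}, we need $2/\epsilon^2$ windows of data to guess one symbol, whatever the context, the alphabet and the process. For the overall probability of success the shape of the mask $(D,G)$ does matter, and it enters through one number. Call a lag a conflict if two copies of the mask at that lag each hide part of the other, and let $\tau$ be the Tur\'an constant of the set of conflicts. For large $n$ we compete with $N$ rules at the rate $\sqrt{\tau\log N/n}$. We prove a matching lower bound on infinite alphabets whenever $D$ encloses $G$. In that case a path of length $n$ is worth, in the worst case, about $n/\tau$ independent examples. The constant $\tau$ is a translation-invariant form of the Lov\'asz theta function \cite{Lov}. It can be smaller, by a power of $|D|$, than the number of classes in any splitting.

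No independence is assumed anywhere, so $\tau$ does not come from a variance bound for the process. In the upper bound, a solution of the dual extremal problem provides signed weights with which the visible windows compensate for the hidden ones. In the lower bound, a solution of the primal problem serves as the precision matrix of a Gaussian field, which we then plant in a random constraint satisfaction problem.

Section~\ref{sec:problem} describes the problem and the estimators. The results are stated in Section~\ref{sec:results}, illustrated in Section~\ref{sec:examples} and proved in Section~\ref{sec:proofs}. Two appendices construct the weights and the planted model.

\section{The pathwise guessing problem}\label{sec:problem}

\paragraph{Notation.}
The alphabet $\A$ is countable and has at least two elements. We write $\llbracket a,b\rrbracket=[a,b]\cap\Z$, $[m]=\llbracket1,m\rrbracket$ and $x_H=(x_i)_{i\in H}$. Sums and differences of sets are taken elementwise, and $x_{i+H}$ is viewed as an element of $\A^H$.

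A \emph{mask} is a pair of disjoint finite sets $D,G\subset\Z$, translated so that $0\in G$. Put
\[
S=D\cup G,\qquad L=\max S-\min S+1 .
\]
Throughout, $n\geq L+3$ and $m=n-L$. We call $j+S$ the \emph{window} at $j$. A \emph{rule} is a map $f:\A^D\to\A^G$.

\paragraph{The problem.}
Let $(X_j)_{j\in\Z}$ be a stationary process with law $\P$. A \emph{guesser} observes $X_{\llbracket-n,n\rrbracket\setminus G}$ and, using independent randomness, returns $\hat g\in\A^G$. It does not know $\P$. Its \emph{contextwise risk} is
\[
R(\hat g;\P)=\sup_{b\in\A^D}\Big(\max_{a\in\A^G}\P(X_G=a,\,X_D=b)-\P(X_G=\hat g,\,X_D=b)\Big).
\]
Its \emph{overall risk} with respect to a class $\F$ of rules is
\[
R_\F(\hat g;\P)=\sup_{f\in\F}\P\big(X_G=f(X_D)\big)-\P(X_G=\hat g).
\]

The first quantity is the risk of \cite{CGT}, except that the symbols to be guessed belong to the observed path and not to an independent copy. For independent symbols this makes no difference. For general stationary processes, the version with an independent copy has no solution. Indeed, take $D=\emptyset$, $G=\{0\}$ and a constant binary path whose value is $1$ with probability either $1/3$ or $2/3$. The sample amounts to one coin toss, so the worst-case risk on an independent copy is at least $1/9$ for every $n$.

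\paragraph{The estimators.}
A \emph{strategy} assigns to each $i\in[m]$ and $x\in\A^\Z$ a probability $g_i(\cdot|x)$ on $\A^G$ that depends only on the coordinates of $x$ in $([m]+S)\setminus(i+G)$. It defines a guesser by the usual averaging device: draw $J$ uniformly in $[m]$, put $x_t=X_{t-J}$, and draw $\hat g$ from $g_J(\cdot|x)$. By stationarity,
\begin{equation}\label{eq:average}
\P(X_G=\hat g,\,X_D=b)=\frac1m\,\E\sum_{i=1}^m\1\{X_{i+D}=b\}\,g_i(X_{i+G}|X).
\end{equation}

Our first strategy counts earlier occurrences of the context, letting a hidden symbol in a context match anything.

\begin{defn}[Counting with wildcards]\label{def:wild}
Let $\eta>0$. For $b\in\A^D$ and $a\in\A^G$, let $\widetilde C^{\,b}_i(a)$ be the number of $j\in[i]$ such that
\[
(j+G)\cap(i+G)=\emptyset,\qquad x_{j+G}=a,
\]
and $x_{j+d}=b_d$ for every $d\in D$ with $j+d\notin i+G$. At site $i$, take $b=x_{i+D}$ and guess $a$ with probability $(\eta\,\widetilde C^{\,b}_i(a)-\theta)_+$. Here $\theta\geq0$ is the least number for which these probabilities have sum at most $1$. Any remaining mass goes to a fixed word.
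\end{defn}

The window at $j$ meets the hidden set $i+G$ exactly when $j-i$ belongs to
\[
V=G-S .
\]
Our second strategy gives these windows weight zero and reweights the others.

\begin{defn}[Filtered exponential weights]\label{def:filter}
Let $\F$ be finite, let $\eta>0$, and let $B:\Z\to\R$ be finitely supported with $B=1$ on $V$. At site $i$, draw $f\in\F$ with probability proportional to
\[
\exp\Big(\eta\sum_{j=1}^m\big(1-B(j-i)\big)\,\1\{f(x_{j+D})=x_{j+G}\}\Big),
\]
and guess $f(x_{i+D})$.
\end{defn}

\section{Statement of the results}\label{sec:results}

We begin with the contextwise risk.

\begin{thm}\label{thm:wild}
Let $(D,G)$ be a mask, and let $\hat g$ be the guesser given by Definition~\ref{def:wild} with $\eta=((|G-G|+1)m)^{-1/2}$. For every stationary process,
\[
R(\hat g;\P)\leq\sqrt{\frac{|G-G|+1}{n-L}}\,.
\]
\end{thm}

When $G$ is an interval the bound is $\sqrt{2|G|/(n-L)}$. This guesser reads nothing to the right of $\max S$, so it is a true predictor when $G$ is an interval to the right of $D$. For a fixed mask, the order $n^{-1/2}$ cannot be improved even for independent symbols, by the two-point argument of \cite[Theorem 3.2]{CGT}.

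We now introduce the quantity that governs the overall risk. The set of \emph{conflicts} of the mask is
\[
\Omega=V\cap(-V)\subset\llbracket-L+1,L-1\rrbracket .
\]
It is symmetric and contains $0$. For $G=\{0\}$ it equals $\{0\}\cup(D\cap(-D))$. Call an even function $\rho:\Z\to\R$ \emph{admissible} if it vanishes outside $\Omega$, satisfies $\rho(0)=1$, and is positive definite, that is,
\[
\hat\rho(\theta):=\sum_t\rho(t)\cos(t\theta)\geq0\quad\text{for all }\theta .
\]
The \emph{Tur\'an constant} of the mask is
\[
\tau=\max\Big\{\sum_t\rho(t):\rho\text{ admissible}\Big\}.
\]
Admissible functions are bounded by $1$, so the maximum is attained and $1\leq\tau\leq2L$. See \cite{MR} for this extremal problem on finite groups, where the reciprocal normalization is used.

Our upper bound also covers infinite classes. Say that $\F$ is \emph{learnable from $k$ independent examples} if there is a map $\mathsf A$ from $(\A^D\times\A^G)^k$ to rules with the following property. For every $f\in\F$ and all i.i.d.\ contexts $b_0,\dots,b_k$, the rule $\mathsf A\big((b_j,f(b_j))_{j\in[k]}\big)$ agrees with $f$ at $b_0$ with probability at least $2/3$. By \cite{BCDMY}, such a $k$ exists for every class of finite Daniely--Shalev-Shwartz dimension, that is, for every PAC learnable class.

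\begin{thm}\label{thm:upper}
Let $(D,G)$ be a mask. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $|\F|\leq N$ with $N\geq2$, and $\Lambda=\log N$;
\item[(b)] $\F$ is learnable from $k\geq1$ independent examples, and $\Lambda=19k(\log m)^2$.
\end{itemize}
For each $\epsilon\in(0,1]$ there is a guesser such that, for every stationary process,
\[
R_\F(\hat g;\P)\leq\sqrt{\frac{(\tau+\epsilon)\Lambda}{n-L}}+\frac{64\,\tau L^4\Lambda}{\epsilon^2(n-L)}\,.
\]
\end{thm}

In case (a), the guesser is that of Definition~\ref{def:filter}. In both cases it reads the path on both sides of $G$.

For the lower bound, say that $D$ \emph{encloses} $G$ if
\begin{equation}\label{eq:enclose}
D\neq\emptyset\quad\text{and}\quad(G-G)\setminus\{0\}\subset D-G .
\end{equation}
The inclusion says that any other translate of $G$ that meets $G$ also meets $D$. Condition \eqref{eq:enclose} holds for every nonempty $D$ when $|G|=1$. It also holds when $G$ is an interval whose two neighbors belong to $D$.

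\begin{thm}\label{thm:lower}
Suppose that $\A$ is infinite and $D$ encloses $G$. Let $N\geq2$ and $n\geq4L\log_2N$. There is a class $\F$ of at most $N$ rules such that every guesser satisfies
\[
R_\F(\hat g;\P)\geq\frac1{2500}\sqrt{\frac{\tau\log N}{n}}
\]
for some stationary ergodic process with finitely many symbols. Moreover, for this process some rule in $\F$ is optimal among all guesses based on $X_{\Z\setminus G}$.
\end{thm}

The last sentence shows that the lower bound is not caused by a poor choice of class. The two theorems determine the minimax risk
\[
R^*_n(N)=\sup_{|\F|\leq N}\ \inf_{\hat g}\ \sup_{\P\text{ stationary}}R_\F(\hat g;\P).
\]

\begin{coro}\label{coro:minimax}
Suppose that $\A$ is infinite and $D$ encloses $G$. For all $N\geq2$ and $n\geq L^9\log N$,
\[
\frac1{2500}\sqrt{\frac{\tau\log N}{n}}\leq R_n^*(N)\leq200\sqrt{\frac{\tau\log N}{n}}\,.
\]
As $n\to\infty$ with $N$ and the mask fixed, $200$ can be replaced by $1+o(1)$.
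\end{coro}

We have not optimized the constants or the power of $L$. The number of symbols in Theorem~\ref{thm:lower} grows with $n$. We do not know whether $\tau$ remains the right constant on a fixed finite alphabet, or for all masks that violate \eqref{eq:enclose}.

\section{Examples}\label{sec:examples}

Two elementary bounds on $\tau$ will be useful. If $\Omega$ contains no nonzero multiple of an integer $p\geq1$, every admissible $\rho$ satisfies
\begin{equation}\label{eq:period}
\sum_{j=0}^{p-1}\hat\rho(2\pi j/p)=p,
\end{equation}
and hence $\tau\leq p$. If $C$ is nonempty and $C-C\subset\Omega$, then $\rho(t)=|C\cap(C+t)|/|C|$ is admissible, and hence $\tau\geq|C|$.

\paragraph{Prediction.}
If $G=\{0\}$ and $D$ contains no pair of opposite lags, then $\tau=1$. This includes every context in the past, as well as many two-sided contexts.

\paragraph{Filling a gap.}
Let $G$ be an interval, and let $D$ consist of the $r_1\geq1$ sites before it and the $r_2\geq1$ sites after it. Put $p=|G|+\min(r_1,r_2)$. Then $\Omega=\llbracket-p+1,p-1\rrbracket$, and the two bounds give $\tau=p$. Only the shorter side of the context affects the rate.

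\paragraph{Odd lags.}
If $G=\{0\}$ and $D$ is a nonempty symmetric set of odd integers, then $\tau=2$, however large $D$ is.

\paragraph{Quadratic residues and random contexts.}
Let $p$ be an odd prime. Let $\chi$ be even and $p$-periodic, equal to $0$ on $p\Z$ and to $\pm1$ elsewhere. Take $G=\{0\}$ and $D=\{t:|t|<p,\ \chi(t)=1\}$. Put $\alpha=\max_j|\sum_{t=0}^{p-1}\chi(t)\cos(2\pi jt/p)|$. Then
\[
1+\frac{|D|}{\alpha+1}\leq\tau\leq\alpha+1 .
\]
For the upper bound, write $\sum_t\rho(t)-1=\sum_t\rho(t)\chi(t)$, expand $\chi$ in Fourier series, and use \eqref{eq:period}. For the lower bound, take
\[
\rho(t)=\Big(1-\frac{|t|}p\Big)_+\,\frac{\alpha\1\{t\in p\Z\}+1+\chi(t)}{\alpha+1},
\]
a product of two positive definite functions.

For the Legendre symbol with $p\equiv1\pmod4$, we have $|D|=p-1$ and $\alpha=\sqrt p$, so $\sqrt p\leq\tau\leq\sqrt p+1$. The rate in Corollary~\ref{coro:minimax} is then $|D|^{1/4}\sqrt{\log N/n}$.

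For a uniformly random $\chi$, Hoeffding's inequality gives $|D|\sim p$ and $\alpha=O(\sqrt{p\log p})$ with high probability, so $\tau=|D|^{1/2+o(1)}$. The cliques and independent sets of the associated Cayley graph on $\Z/p\Z$ have size $O(\log^2p)$ \cite[Section 9]{MR}. Splitting $\Z$ into classes with no conflicts therefore takes $|D|^{1-o(1)}$ classes, while a set of pairwise conflicting sites has only $|D|^{o(1)}$ elements. Neither of these combinatorial quantities gives the right exponent.

\paragraph{Markov chains and Gibbs measures.}
Theorems~\ref{thm:wild} and~\ref{thm:upper} apply to every stationary Markov or hidden Markov chain, however slowly it mixes. They also apply to every shift-invariant Gibbs measure. This includes the long-range Ising model with any decay exponent above $1$, at any temperature. For the problem with an independent copy, \cite{CGT} treats exponents above $3$.

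\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:wild}}

Put $\kappa=(|G-G|+1)/2$. This is the number of nonnegative elements of $G-G$, and $\kappa\geq|G|$. Fix a sequence $x$ and a context $b$, and define vectors in $\ell^2(\A^G)$ by
\[
z_j(a)=\1\{x_{j+D}=b,\ x_{j+G}=a\},\qquad C_i=z_1+\dots+z_i .
\]
The key estimate is
\begin{equation}\label{eq:sens}
\sum_{i=1}^m\big\|\widetilde C^{\,b}_i-C_i\big\|_1\leq\kappa m .
\end{equation}
To prove it, fix $j$ and count the $i\geq j$ for which the window at $j$ contributes to exactly one of the two vectors. If $x_{j+D}=b$, this requires $i-j\in G-G$, which leaves at most $\kappa$ values of $i$. Otherwise, fix one $d\in D$ with $x_{j+d}\neq b_d$. The window never contributes to $C_i$, and it contributes to $\widetilde C^{\,b}_i$ only if $j+d\in i+G$. This leaves at most $|G|\leq\kappa$ values of $i$. Summing over $j$ gives \eqref{eq:sens}.

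The rest is the standard analysis of a regularized leader \cite{CBL}. Let $\Pi$ be the projection of $\ell^2(\A^G)$ onto the closed convex set $\mathcal K=\{p\geq0:\sum_ap(a)\leq1\}$. The probabilities in Definition~\ref{def:wild} are the coordinates of $\tilde p_i=\Pi(\eta\widetilde C^{\,b}_i)$. The vector $p_i=\Pi(\eta C_i)$ attains
\[
\Phi_i=\max_{p\in\mathcal K}\Big(\langle p,C_i\rangle-\frac{\|p\|_2^2}{2\eta}\Big).
\]
Using $p_i$ as a candidate in $\Phi_{i-1}$ gives $\Phi_i-\Phi_{i-1}\leq\langle p_i,z_i\rangle$. Also $\Phi_0=0$, and $\Phi_m\geq C_m(a)-1/(2\eta)$ for every $a$. Since $\Pi$ is $1$-Lipschitz and $\|z_i\|_2\leq1$, estimate \eqref{eq:sens} yields
\[
\sum_{i=1}^m\langle\tilde p_i,z_i\rangle\geq C_m(a)-\frac1{2\eta}-\eta\kappa m=C_m(a)-\sqrt{2\kappa m}\,.
\]
The left side is at most $\sum_i\1\{x_{i+D}=b\}\,g_i(x_{i+G}|x)$. Put $x=X$, take expectations, and use \eqref{eq:average} together with $\E\,C_m(a)=m\,\P(X_G=a,X_D=b)$. As $a$ and $b$ are arbitrary, the theorem follows. \qed

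\subsection{Proof of Theorem \ref{thm:upper}}

Lemma~\ref{lem:filter} provides a finitely supported $B$, equal to $1$ on $V$, such that
\begin{equation}\label{eq:B}
\sum_{i,j}B(j-i)u_iu_j\leq(\tau+\epsilon)\sum_iu_i^2,\qquad\|B\|_1\leq\frac{4\tau L^2}{\epsilon},
\end{equation}
for every finitely supported real sequence $u$. Put
\[
\eta=2\sqrt{\frac{\Lambda}{(\tau+\epsilon)m}},\qquad\zeta=\frac{64\,\tau L^4\Lambda}{\epsilon^2m}.
\]
Then $\eta^2\|B\|_1^2\leq\zeta$. We may assume that $\zeta\leq1$, since the risk is at most $1$. Fix a sequence $x$, and say that a rule $f$ is \emph{right at $j$} if $f(x_{j+D})=x_{j+G}$.

\paragraph{Step 1: a finite family of rules.}
We construct rules $(f_I)_{I\in\mathcal I}$, where $\mathcal I$ does not depend on $x$ and $\log|\mathcal I|\leq\Lambda$. Each $f_I$ will be computed from at most $s\leq\Lambda$ windows of $x$, whose positions depend only on $I$. For each $f\in\F$, some $f_I$ will be right at every $j\in[m]$ at which $f$ is right.

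In case (a), take $\mathcal I=\F$ and $s=0$. In case (b), we use the compression argument of \cite{MY,DMY}. Let $T=\lfloor18\log m\rfloor+1$, $s=kT$ and $\mathcal I=([m]^k)^T$. As $m\geq3$, we have $s\leq s\log m\leq\Lambda$. Each $k$-tuple of indices produces a rule, by applying $\mathsf A$ to the corresponding pairs $(x_{j+D},x_{j+G})$. Let $f_I$ be the plurality vote of the $T$ rules produced by $I$, with ties broken in a fixed way.

Given $f\in\F$, let $\mathcal J\subset[m]$ be the set where it is right, which we may assume nonempty. For every probability on $\mathcal J$, learnability gives a tuple in $\mathcal J^k$ whose rule is right with probability at least $2/3$. By the minimax theorem, some random tuple produces a rule that is right at each fixed $j\in\mathcal J$ with probability at least $2/3$. By Hoeffding's inequality, the vote of $T$ independent copies fails at $j$ with probability at most $\e^{-T/18}<1/m$. Hence some $f_I$ is right on all of $\mathcal J$.

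\paragraph{Step 2: the strategy.}
Let $Z_j(I)$ be the indicator that $f_I$ is right at $j$. Put
\[
Z=\sum_{j=1}^mZ_j,\qquad Y_i=\sum_{j=1}^mB(j-i)Z_j,
\]
and define probabilities on $\mathcal I$ by $p\propto\e^{\eta Z}$ and $p_i\propto\e^{\eta(Z-Y_i)}$.

Let $\mathcal U_i$ be the set of $I$ for which one of the windows defining $f_I$ meets $i+G$. For $I\notin\mathcal U_i$, neither $f_I$ nor $Z(I)-Y_i(I)$ depends on $x_{i+G}$, because $B=1$ on $V$. We therefore obtain a strategy by drawing $I$ from $p_i$ conditioned on $I\notin\mathcal U_i$, and guessing $f_I(x_{i+D})$. If $\mathcal U_i=\mathcal I$, we guess a fixed word. In case (a), $\mathcal U_i$ is empty and this is Definition~\ref{def:filter}.

The oscillation of $Y_i$ on $\mathcal I$ is at most $\|B\|_1\leq1/\eta$, so $p_i\leq3p$. Consequently
\[
g_i(x_{i+G}|x)\geq\E_{p_i}Z_i-p_i(\mathcal U_i)\geq\E_{p_i}Z_i-3p(\mathcal U_i).
\]
Each $I$ belongs to at most $s|V|\leq2L\Lambda$ of the sets $\mathcal U_i$. Thus
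\begin{equation}\label{eq:avail}
\sum_{i=1}^mg_i(x_{i+G}|x)\geq\sum_{i=1}^m\E_{p_i}Z_i-6L\Lambda .
\end{equation}

\paragraph{Step 3: comparison of $p_i$ with $p$.}
Let $\phi(u)$ be the mean of $Z_i$ under the probability proportional to $p\,\e^{-u\eta Y_i}$. Then $\phi'(0)=-\eta\Cov_p(Z_i,Y_i)$. Moreover, $\phi''(u)$ is $\eta^2$ times the mean of $\bar Z_i\bar Y_i^2$, where bars denote centering under that probability. So $|\phi''|\leq\eta^2\|B\|_1^2/4\leq\zeta/4$, and Taylor's formula gives
\[
\E_{p_i}Z_i\geq\E_pZ_i-\eta\Cov_p(Z_i,Y_i)-\zeta/8 .
\]
We now sum the covariances before bounding them. Apply \eqref{eq:B} to $u_i=Z_i(I)-\E_pZ_i$, $i\in[m]$, and average over $I$ with law $p$. This gives
\[
\sum_{i=1}^m\Cov_p(Z_i,Y_i)\leq(\tau+\epsilon)\sum_{i=1}^m\Var_p(Z_i)\leq\frac{(\tau+\epsilon)m}4 .
\]
Finally, $\eta\,\E_pZ$ plus the entropy of $p$ equals $\log\sum_I\e^{\eta Z(I)}$, so $\E_pZ\geq\max_IZ(I)-\Lambda/\eta$. Combining these bounds with \eqref{eq:avail}, we get
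\begin{align*}
\max_IZ(I)-\sum_{i=1}^mg_i(x_{i+G}|x)
&\leq\frac\Lambda\eta+\frac{\eta(\tau+\epsilon)m}4+\frac{m\zeta}8+6L\Lambda\\
&\leq\sqrt{(\tau+\epsilon)\Lambda m}+m\zeta .
\end{align*}
By Step 1, $\max_IZ(I)$ is at least the number of sites of $[m]$ at which any given $f\in\F$ is right. Put $x=X$, take expectations, and use \eqref{eq:average} summed over $b$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Put $n'=n+L$, $d=\lfloor\log_2N\rfloor$ and $\ell=\lfloor n'/d\rfloor$, so that $\ell\geq4L$. Take the pair $(\sigma,W)$ and the maps $f_i^{\pm}$ of Lemma~\ref{lem:block} for this $\ell$. Let $\mu_\pm$ be the law of $W\in[q]^\ell$ given $\sigma=\pm1$. Put $D'=D-G$. This set is nonempty and does not contain $0$. By \eqref{eq:enclose}, $-V=\{0\}\cup D'$, and hence
\begin{equation}\label{eq:incl}
\big(\Omega\cup(G-G)\big)\setminus\{0\}\subset D' .
\end{equation}

\paragraph{Step 1: one missing symbol.}
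For $\mathbf s\in\{-1,1\}^d$ we define a process $U$. A \emph{period} is a word of length $2n'$. It consists of $d$ independent blocks with laws $\mu_{s_1},\dots,\mu_{s_d}$, followed by $2n'-d\ell$ copies of the symbol $1$. Tag each symbol with its position in the period. Concatenate independent periods and apply a uniform random shift. The resulting process $U$ is stationary and ergodic, and has finitely many symbols.

Define a guess $F_{\mathbf s}(U_{D'})$ for $U_0$ as follows. Any coordinate of $U_{D'}$ reveals the tag of $U_0$. If the origin is site $i$ of block $r$, return this tag together with the value of $f_i^{s_r}$. The coordinates that $f_i^{s_r}$ needs are available by \eqref{eq:incl}. Otherwise, return the tag together with $1$. By Lemma~\ref{lem:block}(i) and the independence of the blocks, $F_{\mathbf s}$ is a most likely value of $U_0$ given $U_{\Z\setminus\{0\}}$.

Now draw $s_1,\dots,s_d$ independently with the law of $\sigma$, and let $\hat u$ be any randomized guess based on $U_{\llbracket-n',n'\rrbracket\setminus\{0\}}$. Condition on the origin being site $i$ of block $r$. The blocks numbered $r$ in other periods lie at distance at least $2n'-\ell+1>n'$ from the origin, so they are not observed. The observations outside the current block are therefore independent of the pair formed by $s_r$ and that block. They act only as extra randomness. Hence Lemma~\ref{lem:block}(ii) applies to the sum over $i$, for each $r$. Outside the blocks, $F_{\mathbf s}$ is always correct. Each position of the origin has probability $1/(2n')$, so, on average over $\mathbf s$,
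\begin{equation}\label{eq:bayes}
\P\big(F_{\mathbf s}(U_{D'})=U_0\big)-\P(\hat u=U_0)\geq\frac d{2n'}\cdot\frac{\sqrt{\tau\ell}}{425}\geq\frac1{2500}\sqrt{\frac{\tau\log N}n}\,.
\end{equation}
The last step uses $\ell\geq n'/(2d)$, $n'\leq2n$ and $d\geq\frac12\log N$.

\paragraph{Step 2: the set $G$.}
Let $X_j=(U_{j-g})_{g\in G}$, and identify the finitely many possible tuples with symbols of $\A$. This process is stationary and ergodic. The word $X_D$ determines $U_{D'}$, and $X_G$ carries the same information as $U_{G-G}$. By \eqref{eq:incl}, every coordinate of $U_{G-G}$ except $U_0$ can be read from $X_D$. So $F_{\mathbf s}$ yields a rule $f_{\mathbf s}:\A^D\to\A^G$ that is correct exactly when $F_{\mathbf s}$ is. Let $\F$ consist of these rules, of which there are at most $2^d\leq N$.

For $j\notin G$, the symbol $X_j$ does not involve $U_0$. On the other hand, a correct guess of $X_G$ contains a correct guess of $U_0$. It follows that $f_{\mathbf s}$ is optimal among all guesses based on $X_{\Z\setminus G}$. It also follows that every guesser $\hat g$ yields a guess $\hat u$ as in Step 1, which is correct whenever $\hat g$ is. By \eqref{eq:bayes}, the claimed bound holds for at least one $\mathbf s$. \qed

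\subsection{Proof of Corollary \ref{coro:minimax}}

Since $D\neq\emptyset$, we have $L\geq2$. So the condition on $n$ implies $n\geq4L\log_2N$ and $m\geq n/2$. The lower bound is Theorem~\ref{thm:lower}. Put $\delta=\sqrt{\tau\log N/n}$, and note that $L^4\delta\leq\sqrt2$ because $\tau\leq2L$. Theorem~\ref{thm:upper} with $\epsilon=1$ gives $R_n^*(N)\leq2\delta+128L^4\delta^2\leq200\,\delta$. For the last claim, let $n\to\infty$ and then $\epsilon\to0$ in Theorem~\ref{thm:upper}. \qed

\appendix

\section{A filter from the dual Tur\'an problem}

The first step of the following proof is the usual duality for positive exponential sums; compare \cite[Theorem 4.2]{MR}.

\begin{lem}\label{lem:filter}
For each $\epsilon\in(0,1]$ there is a finitely supported $B:\Z\to\R$ that equals $1$ on $V$ and satisfies \eqref{eq:B}.
\end{lem}

\begin{proof}
Consider the space of cosine polynomials $\hat\rho$, with $\rho$ even and supported in $\Omega$. It contains the constants. By the definition of $\tau$, the linear functional $\hat\rho\mapsto\tau\rho(0)-\hat\rho(0)$ is nonnegative on its nonnegative elements. By the Hahn--Banach and Riesz theorems, it is represented by a positive measure $\nu$ on the circle. Thus
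\[
\int d\nu=\tau-1,\qquad\int\cos(t\theta)\,d\nu(\theta)=-1\quad\text{for }t\in\Omega\setminus\{0\}.
\]
Let $r=\lceil L^2/\epsilon\rceil$ and
\[
\gamma(t)=\Big(1-\frac{|t|}r\Big)_+\int\cos(t\theta)\,d\nu(\theta)+\Big(\epsilon\1\{t=0\}-\frac{|t|}r\1\{t\in\Omega\}\Big).
\]
The first term is a product of positive definite functions. The second is positive definite because $\sum_{t\in\Omega}|t|\leq L^2\leq\epsilon r$. So $\gamma$ is positive definite, and $|\gamma|\leq\gamma(0)=\tau-1+\epsilon\leq\tau$. It equals $-1$ on $\Omega\setminus\{0\}$ and vanishes for $|t|\geq r$.

Put $B_0(t)=(\tau+\epsilon)\1\{t=0\}-\gamma(t)$. This even function equals $1$ on $\Omega$ and satisfies the first inequality in \eqref{eq:B}. Also $\|B_0\|_1\leq1+2\tau L^2/\epsilon$.

It remains to treat $t\in V\setminus\Omega$, for which $-t\notin V$. For these $t$, set $B(t)=1$ and $B(-t)=2B_0(t)-1$. Set $B=B_0$ elsewhere. Then $B=1$ on $V$. The difference $B-B_0$ is odd, so the quadratic form is unchanged. There are at most $L-1$ such $t$, and each adds at most $2$ to the $\ell^1$ norm. Hence $\|B\|_1\leq2\tau L^2/\epsilon+2L\leq4\tau L^2/\epsilon$.
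\end{proof}

\section{A planted model}

Write $W_{-i}=(W_j)_{j\neq i}$.

\begin{lem}\label{lem:block}
Let $\ell\geq4L$. There are an integer $q$, a random pair $(\sigma,W)\in\{-1,1\}\times[q]^\ell$ in which both signs have positive probability, and maps $f_i^\pm:[q]^\ell\to[q]$, with the following properties.
\begin{itemize}
\item[(i)] The map $f_i^\pm$ depends only on the coordinates $j$ with $j-i\in\Omega\setminus\{0\}$, and $f_i^\sigma(W)$ is a most likely value of $W_i$ given $(\sigma,W_{-i})$.
\item[(ii)] For all maps $\psi_1,\dots,\psi_\ell$, possibly using independent randomness,
\[
\sum_{i=1}^\ell\Big(\P\big(f_i^\sigma(W)=W_i\big)-\P\big(\psi_i(W_{-i})=W_i\big)\Big)\geq\frac{\sqrt{\tau\ell}}{425}\,.
\]
\end{itemize}
\end{lem}

We start from a Gaussian field whose sum fluctuates so little that the sign of an external field of size about $\sqrt{\tau/\ell}$ cannot be reliably detected. To make this sign matter for exact guessing, we need nearly tied candidates at many sites. We create them by replacing the Gaussian interaction with random hard constraints. The device of choosing a solution first and the constraints afterwards is known as planting; see \cite{ACO}.

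\begin{proof}
\emph{Step 1: the Gaussian field.}
Let $\rho$ attain $\tau$. Put $\lambda=(1+\tau)/2$ and
\[
K_{ij}=\tfrac12\big(\1\{i=j\}+\rho(i-j)\big),\qquad i,j\in[\ell].
\]
For each $\theta$, the function $\rho(t)\cos(t\theta)$ is admissible, so $0\leq\hat\rho\leq\tau$. Hence the eigenvalues of $K$ lie in $[1/2,\lambda]$. Also $K_{ii}=1$ and $|K_{ij}|\leq1$. Let $h=K\1/\sqrt{\lambda\ell}$, where $\1$ is the all-ones vector. Then
\begin{equation}\label{eq:v}
v:=h^{\mathsf T}K^{-1}h=\frac{\1^{\mathsf T}K\1}{\lambda\ell}\leq1 .
\end{equation}
Call $i$ \emph{interior} if $i+\Omega\subset[\ell]$. At least $\ell/2$ sites are interior, and each of them has $h_i=\sqrt{\lambda/\ell}$.

\smallskip
\emph{Step 2: planting.}
Let $M$ be large, and put $q=1+\lceil2M\e^{|\Omega|M^2}/\sqrt{2\pi}\,\rceil$. We define a probability $\Q$. Draw $Y$ from the Gaussian law $\mathcal N(0,K^{-1})$ conditioned on $[-M,M]^\ell$. Independently, draw $W$ uniformly from $[q]^\ell$. Give each $a\in[q]$ a \emph{mark} $y_i(a)$ at each site $i$: set $y_i(W_i)=Y_i$, and let the other marks be independent and uniform on $[-M,M]$.

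Next draw bits $\xi_i(a)$, for all $i$ and $a$, and $\xi_{ij}(a,a')$, for all $i<j$ with $j-i\in\Omega$ and all $a,a'$. The bits \emph{of a word} $w\in[q]^\ell$ are the $\xi_i(w_i)$ and the $\xi_{ij}(w_i,w_j)$. Set the bits of $W$ equal to $1$. Let all other bits be conditionally independent, equal to $1$ with respective probabilities
\begin{equation}\label{eq:bits}
\exp\big(-M^2-y_i(a)^2/2\big),\qquad\exp\big(-M^2-K_{ij}\,y_i(a)\,y_j(a')\big).
\end{equation}
Let $\omega$ be the collection of all marks and bits. Call a word \emph{allowed} if all its bits equal $1$.

The product of the numbers \eqref{eq:bits} over the bits of a word $w$ is a constant times the density of $Y$ at $(y_i(w_i))_i$. Therefore the joint density of $(W,\omega)$ at $(w,\omega)$ is a constant times $\1\{w\text{ is allowed}\}$ times the product of the Bernoulli likelihoods of \emph{all} the bits. That product does not involve $w$. Hence, given $\omega$, the word $W$ is uniform among the allowed words.

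Let $\mathcal L_i$ be the set of $a\in[q]$ such that, after $W_i$ is replaced by $a$, all bits of the word that involve site $i$ equal $1$. This set depends only on $\omega$ and on the $W_j$ with $j-i\in\Omega\setminus\{0\}$. Given $(\omega,W_{-i})$, the symbol $W_i$ is uniform on $\mathcal L_i$.

\smallskip
\emph{Step 3: the sign.}
Let $c_M=\E_\Q\,\e^{h\cdot Y}=\E_\Q\,\e^{-h\cdot Y}$. By \eqref{eq:v}, $c_M\to\e^{v/2}\leq\sqrt\e$ as $M\to\infty$. Define the law $\Q^*$ of $(\sigma,\omega,W)$ by the density $\e^{\sigma h\cdot Y}/(2c_M)$ with respect to the product of counting measure and $\Q$.

Put $T_i=\sum_{j\neq i}h_jY_j$, a function of $(\omega,W_{-i})$. Under $\Q^*$, given $(\omega,W_{-i})$, the pair $(\sigma,W_i)$ takes the value $(s,a)$ with probability proportional to
\[
\pi_i(s,a)=\1\{a\in\mathcal L_i\}\exp\big(s(T_i+h_iy_i(a))\big).
\]
Let $f_i^s$ select an element of $\mathcal L_i$ that maximizes $s\,h_i\,y_i(a)$. On words for which $\mathcal L_i$ is empty, let it return $1$. Then (i) holds under $\Q^*(\cdot|\omega)$ for almost every $\omega$, and both signs have positive probability.

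Let $\Delta_i\geq0$ be the minimum of $\Q^*(f_i^\sigma=W_i)-\Q^*(\psi=W_i)$ over all functions $\psi$ of $(\omega,W_{-i})$. By Step 2,
\[
\Delta_i=\frac1{2c_M}\,\E_\Q\bigg[\frac1{|\mathcal L_i|}\Big(\sum_s\max_a\pi_i(s,a)-\max_a\sum_s\pi_i(s,a)\Big)\bigg].
\]
The integrand is nonnegative. Suppose that $i$ is interior and that $\mathcal L_i$ has exactly two elements, with marks $Y_i$ and $Y_i'$. Put $\Theta=T_i+h_i(Y_i+Y_i')/2$. The two signs favor different elements, so the expression in parentheses equals $2\e^{-|\Theta|}\sinh(h_i|Y_i-Y_i'|/2)$. Hence
\begin{equation}\label{eq:Delta}
\Delta_i\geq\frac{h_i}{4c_M}\,\E_\Q\Big[|Y_i-Y_i'|\,\e^{-|\Theta|}\,\1\{|\mathcal L_i|=2\}\Big].
\end{equation}

\smallskip
\emph{Step 4: the limit $M\to\infty$.}
Let $i$ be interior, and put $H=\sum_{j\neq i}K_{ij}Y_j$ and $z=\e^{H^2/2}$. Under $\Q$, given $(Y,W)$, the $q-1$ symbols $a\neq W_i$ enter $\mathcal L_i$ independently. Each one enters with a mark in $dy$ with probability
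\[
\frac{\e^{-|\Omega|M^2}}{2M}\,\e^{-y^2/2-yH}\,dy,\qquad|y|\leq M .
\]
Multiplied by $q-1$, this density converges pointwise and in $L^1$ to $z$ times the $\mathcal N(-H,1)$ density. So the density for the event that exactly one symbol enters, with mark $y$, converges to $z\e^{-z}$ times the $\mathcal N(-H,1)$ density. The density of $Y$ also converges pointwise. Fatou's lemma and \eqref{eq:Delta} give
\[
\liminf_{M\to\infty}\Delta_i\geq\frac{h_i}{4\sqrt\e}\,\E\big[z\e^{-z}\,|Y_i-Y_i'|\,\e^{-|\Theta|}\big],
\]
where now $Y\sim\mathcal N(0,K^{-1})$ and, given $Y$, $Y_i'\sim\mathcal N(-H,1)$.

Given $Y_{-i}$, the variables $Y_i$ and $Y_i'$ are independent with the same law $\mathcal N(-H,1)$. So $Y_i-Y_i'$ is independent of $(H,\Theta)$, and $\E|Y_i-Y_i'|=2/\sqrt\pi$. Both $H$ and $\Theta$ are centered Gaussian variables with variance at most $1$. Indeed, $\Var H=\Var Y_i-1\leq1$, and $\Theta$ is the average of two variables distributed as $h\cdot Y$, which has variance $v$. The event $\{|H|\leq1,|\Theta|\leq1\}$ thus has probability at least $2(0.68)-1=0.36$. On this event, $z\in[1,\sqrt\e\,]$ and $z\e^{-z}\geq0.31$. Therefore
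\[
\liminf_{M\to\infty}\Delta_i\geq\frac{h_i}{4\sqrt\e}\cdot\frac2{\sqrt\pi}\cdot\frac{0.36\times0.31}{\e}>\frac{h_i}{150}\,.
\]

\smallskip
\emph{Step 5: fixing the constraints.}
There are finitely many sites, so for large enough $M$,
\[
\sum_{i=1}^\ell\Delta_i\geq\frac\ell2\cdot\frac1{150}\sqrt{\frac\lambda\ell}\geq\frac{\sqrt{\tau\ell}}{425}\,.
\]
For each $\omega$, consider the least value of the sum in (ii) under $\Q^*(\cdot|\omega)$, over deterministic maps $\psi_i$. Its average over $\omega$ under $\Q^*$ is $\sum_i\Delta_i$. Choose $\omega$, outside the null set of Step 3, for which it is at least $\sqrt{\tau\ell}/425$, and give $(\sigma,W)$ the law $\Q^*(\cdot|\omega)$. Then (i) holds, and (ii) holds for deterministic maps. It extends to randomized maps by averaging.
\end{proof}

\end{document}
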